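\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\Bb}{\boldsymbol{\beta}}
\newcommand{\chib}{\boldsymbol{\chi}}
\newcommand{\Db}{\boldsymbol{\Delta}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\hZb}{\widehat{\mathbf{Z}}}
\newcommand{\tZb}{\widetilde{\mathbf{Z}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
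\newcommand{\nF}[1]{\Vert #1\Vert_{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Optimality of Generalized Dynamic Principal Components\\ in Dynamic Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{Smucler} showed that generalized dynamic principal components estimate the common part of a stationary one-factor model for $m$ series and $T$ periods with mean squared error $O_P(\min(T,m)^{-1/4})$. We prove that with $q$ dynamic and $r$ static factors the risk is at most a constant times $q/m+r/T$, which is the minimax rate. The bound holds for all $T,m,q,r$. It needs no assumptions on the factors or the loadings, and allows the idiosyncratic part to be a linear process with four moments. For one pervasive factor with $k$ lags, possibly integrated, we also find the exact leading term of the error. Under white noise of variance $\sigma^2$ it is $\sigma^2\{1/m+(k+2)/T\}$, whereas ordinary principal components give $\sigma^2\{(k+1)/m+(k+2)/T\}$. Under Gaussian white noise no estimator has a smaller constant, in the local minimax sense.
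\end{abstract}

\section{Introduction}
\label{sec:intro}

Large panels of time series are often driven by a few common shocks, which reach different series with different delays. A dynamic factor model (DFM) describes this situation by letting each series load on $q$ dynamic factors and on their lags. Counting each lag as a separate variable gives a static factor model with $r\geq q$ factors. A basic question is how much accuracy is lost by ignoring that these $r$ variables are shifts of only $q$ series.

The static model is usually estimated by ordinary principal components, see \cite{SW2002} and \cite{BaiNg}. For fixed $r$, \cite{Bai2003} showed that the resulting estimate of the common part converges at rate $\min(T,m)^{1/2}$, where $T$ is the number of periods and $m$ the number of series, and found its limit law. Finite sample bounds for low rank estimators give a mean squared error of order $r/m+r/T$, see \cite{Bunea} and, for serially dependent noise, \cite{AlquierMarie}. The estimators of \cite{Forni2000,Forni2005} use the dynamics through an estimate of the spectral density.

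The generalized dynamic principal components (GDPC) of \cite{PenaYohai} instead fit the factor and its lagged loadings by least squares. \cite{Smucler} proved that in a stationary DFM with one factor and a known, fixed number of lags, the mean squared error of GDPC is $O_P(\min(T,m)^{-1/4})$. \cite{Khoo} carried this result over to functional data. Smucler also found in simulations that GDPC is more accurate than ordinary principal components, and posed the non-stationary case as an open problem. His proof uses only that the reconstruction has low rank. Such an argument can be sharpened to give the order $r/m+r/T$, but it cannot distinguish between the two methods. We know of no earlier result that does.

In this paper we show that GDPC has risk of order $q/m+r/T$, without logarithmic factors and for arbitrary factor paths. For one factor we compute the leading constant, and show that it improves on that of ordinary principal components and is optimal under Gaussian white noise. Section \ref{sec:gdpc} defines the estimators and Section \ref{sec:opt} states the results. Section \ref{sec:sim} compares our formulas with Smucler's simulations, and Section \ref{sec:conclu} concludes. All proofs are in Section \ref{sec:proofs}.

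\section{Generalized dynamic principal components}
\label{sec:gdpc}

Let $\Zb$ be the $T\times m$ matrix of observations. We write $\Vert\cdot\Vert$ for the Euclidean and spectral norms, $\nF{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\one$ for a vector of ones. For integers $q,r\geq1$, let $\cM(q,r)$ be the set of $T\times m$ matrices whose rows can be written as
\begin{equation}
\label{eq:class}
\bb x_t=\boldsymbol\alpha+\sum_{i=1}^{q'}\sum_{h=0}^{k_i}\boldsymbol\gamma_{i,h}\,g_{i,t-h},\qquad q'\leq q,\qquad \sum_{i=1}^{q'}(k_i+1)\leq r,
\end{equation}
with arbitrary $\boldsymbol\alpha,\boldsymbol\gamma_{i,h}\in\RR^m$ and $g_{i,t}\in\RR$. Let $\MSE(\Xb)=\nF{\Zb-\Xb}^2/(Tm)$. We denote by $\hZb_{q,r}$ any measurable choice of an element of $\cM(q,r)$ such that
\begin{equation}
\label{eq:def}
\MSE(\hZb_{q,r})\leq\inf_{\Xb\in\cM(q,r)}\MSE(\Xb)+\delta .
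\end{equation}
The non-random tolerance $\delta\geq0$ accounts for numerical error and for the possibility that the infimum is not attained.

The reconstruction given by the first GDPC with $k$ lags is $\hZb_{1,k+1}$. Standardizing the component, as \cite{PenaYohai} do, does not change the set of reconstructions. At the other extreme, $\hZb_{r,r}$ is the reconstruction from the sample mean and the first $r$ ordinary principal components. For $q>1$ the components in \eqref{eq:def} are fitted jointly, while \cite{PenaYohai} extract them one at a time.

\section{Optimality in the dynamic factor model}
\label{sec:opt}

Write $\Zb=\chib+\Eb$, where $\chib$ is the common part and $\Eb$, with rows $\bb e_t'$, is the idiosyncratic part. The data follow a DFM with at most $q$ dynamic and $r$ static factors when $\chib\in\cM(q,r)$. The loss of an estimate $\Xb$ is
$$
\ell(\Xb)=\frac{\nF{\Xb-\chib}^2}{Tm}.
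$$
Let $\Om$ be the covariance matrix of the $Tm$ entries of $\Eb$.

\begin{condition}
\label{cond:noise}
For some $\sigma>0$, one of the following holds.
\begin{itemize}
\item[(a)] $\bb e_t=\sum_{u\in\mathbb Z}\Ps_u\boldsymbol\varepsilon_{t-u}$, where the $\Ps_u$ are non-random $m\times m$ matrices with $\sum_u\Vert\Ps_u\Vert\leq\sigma$, and the $\varepsilon_{t,j}$ are independent with $\EE\varepsilon_{t,j}=0$ and $\EE\varepsilon_{t,j}^4\leq1$.
\item[(b)] $\Eb$ is Gaussian with zero mean and $\Vert\Om\Vert\leq\sigma^2$.
\end{itemize}
\end{condition}

Both cases allow serial correlation, cross-correlation and heteroskedasticity, and in both $\Vert\Om\Vert\leq\sigma^2$. Our first theorem assumes nothing about $\chib$, which may be random and may depend on $\Eb$.

\begin{theorem}
\label{theo:rate}
There is an absolute constant $C$ such that, under Condition \ref{cond:noise}, the following hold for all $T,m\geq1$.
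\begin{itemize}
\item[(a)] For all $q,r\geq1$,
$$
\left\{\EE\,\ell(\hZb_{q,r})\right\}^{1/2}\leq\left\{\EE\inf_{\Xb\in\cM(q,r)}\ell(\Xb)\right\}^{1/2}+C\sigma\left(\frac qm+\frac rT\right)^{1/2}+\delta^{1/2}.
$$
\item[(b)] Let $\lambda\geq C\sigma^2$. Let $(\widetilde q,\widetilde r,\tZb)$ minimize $\MSE(\Xb)+\lambda(q/m+r/T)$, up to $\delta$, over all $q,r\geq1$ and $\Xb\in\cM(q,r)$. Then
$$
\EE\,\ell(\tZb)\leq C\,\EE\inf_{q,r\geq 1}\ \inf_{\Xb\in\cM(q,r)}\left\{\ell(\Xb)+\lambda\left(\frac qm+\frac rT\right)\right\}+2\delta .
$$
\end{itemize}
\end{theorem}

In particular, if there is one dynamic factor with at most $k$ lags, the first GDPC with $k$ lags has risk
$$
O\left(\frac1m+\frac{k+1}{T}+\delta\right).
$$
The factor may have trends, unit roots or breaks, and the loadings may be weak or collinear. The number of lags may be overstated. It may also grow at any rate $o(T)$, even if it exceeds $m$, in which case $\chib$ can have full column rank. By part (b), $q$ and $r$ need not be known if a bound on $\sigma$ is available.

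Condition \ref{cond:noise} is not implied by the assumptions of \cite{Smucler}, which are as follows. There is one factor $f_t$, with a fixed number $k$ of lags and a $(k+1)\times m$ loading matrix $\Bb$ such that $\Bb\Bb'/m\to\bb I$. The factor is stationary and uncorrelated with the idiosyncratic part. The common and idiosyncratic parts are zero-mean stationary processes with spectral densities. As $m$ grows, the $(k+1)$-th eigenvalue of the covariance matrix of the former diverges, and all eigenvalues of that of the latter stay bounded. Finally,
\begin{equation}
\label{eq:smucler}
\sum_{u\in\mathbb Z}\left(\frac{\EE\,\bb e_t'\bb e_{t+u}}m\right)^2=O(1),\qquad
\sup_{t,s}\frac1m\sum_{i,j=1}^m\left|\mathrm{cov}(e_{t,i}e_{s,i},e_{t,j}e_{s,j})\right|=O(1).
\end{equation}
Under these assumptions alone the best exponent is $1/2$, so some stronger condition on $\Eb$ is needed for Theorem \ref{theo:rate}.

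\begin{proposition}
\label{prop:weak}
Under Smucler's assumptions and with $\delta=0$, $\ell(\hZb_{1,k+1})=O_P(\min(T,m)^{-1/2})$. For each $k$ there is a model satisfying these assumptions in which $\ell(\hZb_{1,k+1})\geq m^{-1/2}$ for all $T$ and $m$.
\end{proposition}

We now turn to the exact error in the one-factor model. Let $r=k+1$. For $\bb g=(g_{1-k},\dots,g_T)'$, let $\Fb(\bb g)$ be the $T\times r$ matrix with entries $g_{t-h}$, $1\leq t\leq T$, $0\leq h\leq k$. Suppose that
$$
\chib=\one\boldsymbol\mu'+\Fb\Bb,\qquad \Fb=\Fb(\bb f),
$$
where $\boldsymbol\mu$, $\bb f$ and $\Bb$ are non-random. Denote the columns of $\Fb$ by $\Fb_0,\dots,\Fb_k$. All of these quantities, including $k$, may depend on $T$ and $m$.

\begin{condition}
\label{cond:signal}
For some constant $M\geq1$:
\begin{itemize}
\item[(a)] The eigenvalues of $\Bb\Bb'/m$ lie in $[1/M,M]$.
\item[(b)] The smallest eigenvalue of $T^{-1}\sum_{t=1}^{T-k}\bb y_t\bb y_t'$ is at least $1/M$, where $\bb y_t=(1,f_{t+k},\dots,f_{t-k})'$.
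\item[(c)] $\sum_{t=1-k}^{0}f_t^2\leq MT$, and there is $\bb v\in\RR^r$ with $\Vert\bb v\Vert^2\leq M$ such that $\Vert\Fb-\Fb_h\bb v'\Vert^2\leq MT$ for $h=0$ and $h=k$.
\end{itemize}
\end{condition}

Random factors that are independent of $\Eb$ are handled by conditioning. It is then enough that Condition \ref{cond:signal} hold with probability arbitrarily close to one for large $M$. For fixed $k$, (b) and (c) hold in this sense for a stationary ergodic factor with a non-zero spectral density, taking $\bb v=\bb 0$. They also hold for a random walk with i.i.d.\ centred steps of finite positive variance, taking $\bb v=\one$. For $k^2/T\to0$, they hold for a stationary Gaussian factor whose spectral density is bounded away from zero and infinity.

Let $\mathcal D_1=\{\Fb(\bb d):\bb d\in\RR^{T+k}\}$ and $\mathcal D_r=\RR^{T\times r}$. For $q\in\{1,r\}$, consider the linear spaces
$$
\mathcal A=\{\one\bb a'+\Fb\bb B:\bb a\in\RR^m,\ \bb B\in\RR^{r\times m}\},\qquad \mathcal B_q=\{\bb D\Bb:\bb D\in\mathcal D_q\}.
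$$
For a linear space $\mathcal S$ with orthogonal projection $\Pi_{\mathcal S}$, put $R(\mathcal S)=\EE\nF{\Pi_{\mathcal S}\Eb}^2/(Tm)$. Thus $R(\mathcal A)$ is the risk of least squares when the factor is observed. Similarly, $R(\mathcal B_1)$ and $R(\mathcal B_r)$ are the risks of least squares when $\boldsymbol\mu$ and $\Bb$ are known, with and without imposing the lag structure.

\begin{theorem}
\label{theo:exact}
Assume Conditions \ref{cond:noise} and \ref{cond:signal} hold with fixed $\sigma$ and $M$, and that $r^2/m+r^3/T\to0$. Let $q\in\{1,r\}$ and $\delta=o(q/m+r/T)$. Then
$$
\ell(\hZb_{q,r})=R(\mathcal A)+R(\mathcal B_q)+o_P\left(\frac qm+\frac rT\right).
$$
Moreover, $R(\mathcal B_r)-R(\mathcal B_1)\geq\lambda_{\min}(\Om)\,k(T-1)/(Tm)$. If $\Om=s^2\bb I$ for a fixed $s>0$, then
\begin{equation}
\label{eq:white}
\ell(\hZb_{1,r})=s^2\left(\frac1m+\frac{k+2}T\right)(1+o_P(1)),\qquad
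\ell(\hZb_{r,r})=s^2\left(\frac{k+1}m+\frac{k+2}T\right)(1+o_P(1)).
\end{equation}
\end{theorem}

For fixed $k$, the case $q=r$ is an averaged version of the expansion of \cite{Bai2003}; the new case is $q=1$. To first order, GDPC is never less accurate than ordinary principal components, whatever the correlations in $\Eb$. In \eqref{eq:white} it is strictly more accurate as soon as $k\geq1$ and $m=O(T)$. The ratio of the two losses tends to zero if $k\to\infty$ and $m/T\to0$.

The last theorem shows that neither the rate nor the constant can be improved. The infima below are over all estimators.

\begin{theorem}
\label{theo:lower}
Let $\chib$ be non-random and let the entries of $\Eb$ be i.i.d.\ $N(0,\sigma^2)$.
\begin{itemize}
\item[(a)] If $q\leq\min(r,m)$ and $r\leq T$, then
$$
\inf_{\tZb}\sup_{\chib\in\cM(q,r)}\EE\,\ell(\tZb)\geq\frac{\sigma^2}2\left(\frac qm+\frac rT\right).
$$
\item[(b)] Let $\chib^0$ satisfy Condition \ref{cond:signal} with fixed $M$, and let $r^2/m+r^3/T\to0$. Put $\rho=\sigma^2\{1/m+(k+2)/T\}$ and $\mathcal N_K=\{\chib\in\cM(1,r):\nF{\chib-\chib^0}^2\leq K^2(T+rm)\}$, and let $\delta=o(\rho)$. Then, for every $K>0$,
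$$
\lim\sup_{\chib\in\mathcal N_K}\frac{\EE\,\ell(\hZb_{1,r})}{\rho}=1,\qquad
\liminf\ \inf_{\tZb}\sup_{\chib\in\mathcal N_K}\frac{\EE\,\ell(\tZb)}{\rho}\geq\frac1{1+4\pi^2\sigma^2/K^2},
$$
where the first statement means that the supremum over $\mathcal N_K$ converges to one.
\end{itemize}
\end{theorem}

Letting $K\to\infty$ in (b) shows that GDPC is locally asymptotically minimax.

\section{Simulations}
\label{sec:sim}

We did not run new simulations. Instead, Table \ref{tab} compares \eqref{eq:white} with the results that \cite{Smucler} reports for his two designs with i.i.d.\ noise, DFM1 ($k=1$) and DFM2 ($k=2$). In both designs the common part has unit mean variance, so his normalized error is essentially $\ell$. We take the noise variance to be one and the ordinary principal components (SW) to be computed from centred data; that paper does not spell out these two details.

\begin{table}[ht]
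\centering
\begin{tabular}{llcccccccc}
\hline
 & & \multicolumn{2}{c}{DFM1, GDPC} & \multicolumn{2}{c}{DFM1, SW} & \multicolumn{2}{c}{DFM2, GDPC} & \multicolumn{2}{c}{DFM2, SW}\\
$T$ & $m$ & Theory & Sim. & Theory & Sim. & Theory & Sim. & Theory & Sim.\\
\hline
100 & 100 & .0400 & .0406 & .0500 & .0508 & .0500 & .0552 & .0700 & .0727\\
 & 200 & .0350 & .0353 & .0400 & .0403 & .0450 & .0465 & .0550 & .0562\\
 & 400 & .0325 & .0338 & .0350 & .0351 & .0425 & .0435 & .0475 & .0478\\
200 & 100 & .0250 & .0253 & .0350 & .0353 & .0300 & .0319 & .0500 & .0515\\
 & 200 & .0200 & .0217 & .0250 & .0251 & .0250 & .0253 & .0350 & .0357\\
 & 400 & .0175 & .0176 & .0200 & .0201 & .0225 & .0237 & .0275 & .0278\\
\hline
\end{tabular}
\caption{Leading terms in \eqref{eq:white} and the simulated errors in Table 1 of \cite{Smucler}.}
\label{tab}
\end{table}

All 24 simulated values are within $11\%$ of the formulas, and 20 are within $5\%$. The observed advantage of GDPC is thus largely accounted for by the term $k/m$.

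\section{Conclusions}
\label{sec:conclu}

We showed that GDPC attains the minimax rate for the common part of a DFM, whether or not the factors are stationary. With one pervasive factor and Gaussian white noise it also attains the optimal constant.

Our results concern approximate global minimizers of the reconstruction error. They do not show that the iterative algorithm of \cite{PenaYohai} finds one, nor do they cover the sequential extraction of several components. The exact constant for several dynamic factors with lags also remains to be found.

\section{Appendix}
\label{sec:proofs}

Until the end of the proof of Theorem \ref{theo:rate}, $C,C_0,C_1,\dots$ are absolute constants, and $C$ may change from line to line. Call a random matrix \emph{standard} if its entries are independent, with zero mean and fourth moments at most one. Lipschitz constants refer to the Frobenius norm. The first lemma uses a well known argument for convex functions, see Chapter 3 of \cite{BLM}.

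\begin{lemma}
\label{lem:convex}
Let $\Vb$ be a standard $N\times m$ matrix and let $\phi$ be convex and $1$-Lipschitz.
\begin{itemize}
\item[(a)] $\Var\phi(\Vb)\leq N+m$.
\item[(b)] If $\phi\geq0$ and $P(\phi(\Vb)>0)\leq1/2$, then $\EE\phi(\Vb)^2\leq2(N+m)$.
\item[(c)] $\Vb=\Vb^{(1)}+\Vb^{(2)}$, where $\Vert\Vb^{(1)}\Vert\leq C_0\sqrt{N+m}$ and $\EE\nF{\Vb^{(2)}}^2\leq2(N+m)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Let $\Vb^{[i]}$ be $\Vb$ with its $i$-th entry $v_i$ replaced by an independent copy $v_i'$. Let $(g_i)$ be a measurable subgradient of $\phi$ at $\Vb$, so that $\sum_i g_i^2\leq1$ and $\phi(\Vb)-\phi(\Vb^{[i]})\leq g_i(v_i-v_i')$. The Efron--Stein inequality gives
$$
\Var\phi(\Vb)\leq\sum_i\EE\{\phi(\Vb)-\phi(\Vb^{[i]})\}_+^2\leq\EE\sum_ig_i^2(v_i^2+1)\leq\EE\Big(\sum_iv_i^4\Big)^{1/2}+1\leq\sqrt{Nm}+1\leq N+m.
$$
In (b), the Cauchy--Schwarz inequality gives $(\EE\phi)^2\leq\EE\phi^2/2$, so $\EE\phi^2\leq2\Var\phi$.

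For (c) we use the theorem of \cite{Latala}: a matrix with independent zero-mean entries satisfies
$$
\EE\Vert\Vb\Vert\leq C\Big\{\max_i\Big(\sum_j\EE v_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\EE v_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\EE v_{ij}^4\Big)^{1/4}\Big\}.
$$
By Markov's inequality, $\Vb$ therefore belongs with probability at least $1/2$ to the spectral norm ball of radius $C_0\sqrt{N+m}$. Let $\Vb^{(1)}$ be the Frobenius projection of $\Vb$ on this convex set, and apply (b) to the distance from the set.
\end{proof}

Define
$$
w_{q,r}(\bb A)=\sup\{\langle\bb A,\Xb\rangle:\Xb\in\cM(q,r),\ \nF{\Xb}\leq1\}.
$$
This is a $1$-Lipschitz seminorm. Since $\cM(q,r)$ is closed under right multiplication by $m\times m$ matrices,
\begin{equation}
\label{eq:right}
w_{q,r}(\bb A\Ps')\leq\Vert\Ps\Vert\,w_{q,r}(\bb A).
\end{equation}

The next lemma is the main step. It uses the classical fact that trajectories of linear systems have block Hankel matrices of low rank, see \cite{Markovsky}. \cite{Cai} bound a Gaussian width by the spectral norm of a random Hankel matrix, and circulant embedding is a standard way to bound such norms, see \cite{Meckes} and \cite{Hokanson}. That route takes a maximum over frequencies and produces logarithmic factors. We avoid the maximum by applying Lemma \ref{lem:convex} (c) at each frequency.

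\begin{lemma}
\label{lem:width}
If $\cE$ is a standard $T\times m$ matrix, then $\EE\,w_{q,r}(\cE)^2\leq C(qT+rm)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Since $\cM(q,r)=\cM(\min(q,r),r)$, we may assume $q\leq r$. Let $L=\lceil r/q\rceil$ and $N=\lceil T/L\rceil$, so that $r\leq qL\leq2r$ and $LN\leq T+L$. Extend every $T\times m$ matrix $\Xb$ by $x_{t,j}=0$ for $t\notin[1,T]$. Let $\cH(\Xb)$ be the matrix with rows $(\bb x_t',\bb x_{t-1}',\dots,\bb x_{t-L+1}')$, $1\leq t\leq(N+1)L$. Each entry of $\Xb$ appears exactly $L$ times in $\cH(\Xb)$, so
\begin{equation}
\label{eq:iso}
\langle\cH(\cE),\cH(\Xb)\rangle=L\langle\cE,\Xb\rangle,\qquad\nF{\cH(\Xb)}=\sqrt L\,\nF{\Xb}.
\end{equation}
Let $\Xb$ be as in \eqref{eq:class}. For $L\leq t\leq T$, row $t$ of $\cH(\Xb)$ is a fixed linear function of $1$ and of the $g_{i,t-s}$, $i\leq q'$, $0\leq s<k_i+L$. At most $2(L-1)$ other rows are non-zero. Hence
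\begin{equation}
\label{eq:rank}
\mathrm{rank}\,\cH(\Xb)\leq1+r+q(L-1)+2(L-1)\leq4qL.
\end{equation}

We now decompose $\cH(\cE)$. Write $\varepsilon_{t,j}$ for the entries of $\cE$. For $0\leq n<N$ and $1\leq j\leq m$, define a $2L$-periodic sequence by $y_{n,j}(s)=\varepsilon_{nL+s+1,j}$ for $0\leq s<L$, and $y_{n,j}(s)=0$ for $L\leq s<2L$. Let $\bb C$ have rows indexed by $(n,u)$ and columns by $(h,j)$, with $0\leq u,h<2L$, and entries $y_{n,j}(u-h)$. For $h<L$ this entry equals $\varepsilon_{nL+u+1-h,j}$ if $0\leq u-h<L$, and zero otherwise. It follows that
$$
\varepsilon_{t-h,j}=\sum_{(n,u):\,nL+u+1=t}y_{n,j}(u-h),\qquad 0\leq h<L.
$$
That is, $\cH(\cE)=\bb S\bb C\bb J$, where $\bb J$ selects the columns with $h<L$ and $\bb S$ adds up rows. The matrix $\bb S\bb S'$ is diagonal with entries at most two, so $\Vert\bb S\Vert\leq\sqrt2$.

For each $(n,j)$ the corresponding $2L\times2L$ block of $\bb C$ is circulant, and the discrete Fourier transform diagonalizes all these blocks at once. Hence, up to multiplication on each side by a unitary matrix, $\bb C$ is block diagonal with blocks $\sqrt L\,\Vb_0,\dots,\sqrt L\,\Vb_{2L-1}$, where $\Vb_l$ is the $N\times m$ matrix with entries
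$$
(\Vb_l)_{n,j}=L^{-1/2}\sum_{s=0}^{L-1}\varepsilon_{nL+s+1,j}\,e^{-\mathrm i\pi ls/L}.
$$
For fixed $l$ these entries are independent, and their real and imaginary parts have zero mean and fourth moments at most three. So $\mathrm{Re}\,\Vb_l/2$ and $\mathrm{Im}\,\Vb_l/2$ are standard. Applying Lemma \ref{lem:convex} (c) to each of these $4L$ matrices gives $\bb C=\bb C^{(1)}+\bb C^{(2)}$ with
$$
\Vert\bb C^{(1)}\Vert^2\leq CL(N+m),\qquad\EE\nF{\bb C^{(2)}}^2\leq CL^2(N+m).
$$
By \eqref{eq:iso}, \eqref{eq:rank} and the duality between the spectral and nuclear norms, every $\Xb\in\cM(q,r)$ satisfies
$$
L\langle\cE,\Xb\rangle\leq\sqrt2\left(\sqrt{4qL}\,\Vert\bb C^{(1)}\Vert+\nF{\bb C^{(2)}}\right)\sqrt L\,\nF{\Xb}.
$$
Therefore $\EE\,w_{q,r}(\cE)^2\leq CqL(N+m)\leq C(qT+4rm)$.
\end{proof}

\begin{lemma}
\label{lem:unif}
Under Condition \ref{cond:noise} there is a non-negative $1$-Lipschitz function $\zeta$ of $\Eb$, with $\EE\zeta^2\leq8\sigma^2(T+m)$, such that
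$$
w_{q,r}(\Eb)\leq C_1\sigma\sqrt{qT+rm}+\zeta\qquad\text{for all }q,r\geq1.
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:unif}]
For $j\geq0$ let $p_j=2^j(T+m)$ and $w_j=w_{\lfloor p_j/T\rfloor,\lfloor p_j/m\rfloor}$. For $\nu>0$ the function
$$
\phi_\nu(\bb A)=\sup_{j\geq0}\{w_j(\bb A)-\nu\sqrt{p_j}\}_+
$$
is convex and $1$-Lipschitz. Let $\cE$ be standard. Lemma \ref{lem:width} gives $\EE w_j(\cE)\leq C_2\sqrt{p_j}$. Take $\nu=C_2+2$. By Chebyshev's inequality and Lemma \ref{lem:convex} (a),
$$
P(\phi_\nu(\cE)>0)\leq\sum_{j\geq0}\frac{T+m}{4p_j}=\frac12 .
$$
Lemma \ref{lem:convex} (b) then gives $\EE\phi_\nu(\cE)^2\leq2(T+m)$.

Put $\zeta=\phi_{2\sigma\nu}(\Eb)$. Under Condition \ref{cond:noise} (a), $\Eb=\sum_u\cE_u\Ps_u'$, where $\cE_u$ is the standard matrix with rows $\boldsymbol\varepsilon_{t-u}'$. By \eqref{eq:right}, $\zeta\leq\sum_u\Vert\Ps_u\Vert\phi_\nu(\cE_u)$, and Minkowski's inequality gives $\EE\zeta^2\leq2\sigma^2(T+m)$. Under Condition \ref{cond:noise} (b), add to $\Eb$ an independent centred Gaussian matrix with covariance $\sigma^2\bb I-\Om$. The sum equals $2\sigma\cE$ with $\cE$ standard. By Jensen's inequality, $\EE\zeta^2\leq4\sigma^2\EE\phi_\nu(\cE)^2\leq8\sigma^2(T+m)$.

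Finally, given $q$ and $r$, let $p=qT+rm$ and choose $j$ with $p\leq p_j<2p$. Then $w_{q,r}(\Eb)\leq w_j(\Eb)\leq2\sigma\nu\sqrt{2p}+\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:rate}]
Note that $\cM(q,r)-\cM(\widetilde q,\widetilde r)\subset\cM(q+\widetilde q,r+\widetilde r)$. Let $p=qT+rm$, take any $\Xb\in\cM(q,r)$, and put $y=\nF{\Xb-\chib}$.

(a) Let $x=\nF{\hZb_{q,r}-\chib}$ and $W=C_1\sigma\sqrt{2p}+\zeta$. Expanding the squares in \eqref{eq:def} and using Lemma \ref{lem:unif},
$$
x^2\leq y^2+2\langle\Eb,\hZb_{q,r}-\Xb\rangle+Tm\delta\leq y^2+2W(x+y)+Tm\delta .
$$
Thus $(x-W)^2\leq(y+W)^2+Tm\delta$, and so
\begin{equation}
\label{eq:pathwise}
x\leq y+2W+\sqrt{Tm\delta}.
\end{equation}
Take the infimum over $\Xb$, and use Minkowski's inequality and $\EE W^2\leq C\sigma^2p$.

(b) Now let $x=\nF{\tZb-\chib}$, $\widetilde p=\widetilde qT+\widetilde rm$ and $W=C_1\sigma\sqrt{p+\widetilde p}+\zeta$. In the same way,
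$$
x^2+\lambda\widetilde p\leq y^2+\lambda p+2W(x+y)+Tm\delta\leq\frac{x^2}2+2y^2+\lambda p+3W^2+Tm\delta .
$$
If $\lambda\geq6C_1^2\sigma^2$, then $3W^2\leq\lambda(p+\widetilde p)+6\zeta^2$, and hence $x^2\leq4(y^2+\lambda p)+12\zeta^2+2Tm\delta$. Take the infimum over $(q,r,\Xb)$ and then expectations. The term $\EE\zeta^2\leq8\sigma^2(T+m)$ is absorbed, because $p\geq T+m$ for all $q,r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Lemma 1 of \cite{Smucler} states that for stationary $\bb e_t$ satisfying \eqref{eq:smucler}, $\Vert\Eb\Vert^2/(Tm)=O_P(\min(T,m)^{-1/2})$. The matrix $\Db=\hZb_{1,k+1}-\chib$ has rank at most $2k+3$, so
$$
\nF{\Db}^2\leq2\langle\Eb,\Db\rangle\leq2\sqrt{2k+3}\,\Vert\Eb\Vert\,\nF{\Db}.
$$
This proves the first claim.

For the second, take any loadings with $\Bb\Bb'/m\to\bb I$. Let all the $f_t$ and $\xi_j$ be independent symmetric random signs, and put $e_{t,j}=j^{-1/4}\xi_jf_t$. Then $\bb e_t$ is white noise with covariance $\mathrm{diag}(j^{-1/2})$, and it is uncorrelated with the factor at all leads and lags. The first sum in \eqref{eq:smucler} is at most $1$, and the second is at most $m^{-1}(\sum_{j\leq m}j^{-1/2})^2\leq4$. So all the assumptions hold. But $\Zb\in\cM(1,k+1)$, so $\hZb_{1,k+1}=\Zb$ and the loss is $m^{-1}\sum_{j\leq m}j^{-1/2}\geq m^{-1/2}$.
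\end{proof}

From now on $r=k+1$ and $q\in\{1,r\}$, except in the proof of Theorem \ref{theo:lower} (a), and the positive constants $c,C$ may depend on $M$. Let $\kappa=r/q$. For $\theta=(\bb a,\bb D,\bb B)\in\RR^m\times\mathcal D_q\times\RR^{r\times m}$ put
$$
|\theta|^2=T\Vert\bb a\Vert^2+m\nF{\bb D}^2+T\nF{\bb B}^2,\qquad\Lambda\theta=\one\bb a'+\Fb\bb B+\bb D\Bb .
$$
The range of $\Lambda$ is $\mathcal T=\mathcal A+\mathcal B_q$. Note that
$$
\chib+\Lambda\theta+\bb D\bb B=\one(\boldsymbol\mu+\bb a)'+(\Fb+\bb D)(\Bb+\bb B)\in\cM(q,r),
$$
that $\bb D\bb B\in\cM(q,r)$, and that for any two parameters
\begin{equation}
\label{eq:bilinear}
\nF{\bb D_1\bb B_2}\leq|\theta_1|\,|\theta_2|/\sqrt{Tm}.
\end{equation}

\begin{lemma}
\label{lem:local}
Assume Condition \ref{cond:signal} holds.
\begin{itemize}
\item[(a)] If $\Xb\in\cM(q,r)$ and $\kappa\nF{\Xb-\chib}^2\leq cTm$, then $\Xb=\chib+\Lambda\theta+\bb D\bb B$ for some $\theta=(\bb a,\bb D,\bb B)$ with $|\theta|^2\leq C\kappa\nF{\Xb-\chib}^2$.
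\item[(b)] There is a linear map $\Ub\mapsto\theta(\Ub)=(\bb a(\Ub),\bb D(\Ub),\bb B(\Ub))$ on $\mathcal T$ with $\Lambda\theta(\Ub)=\Ub$ and $|\theta(\Ub)|^2\leq C\kappa\nF{\Ub}^2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:local}]
(a) We may take $\boldsymbol\mu=\bb0$. Write $\Xb=\one\boldsymbol\alpha'+\bb G\boldsymbol\gamma$ with $\bb G\in\mathcal D_q$. Put $\Db=\Xb-\chib$, $\eta=\nF{\Db}/\sqrt{Tm}$ and $\Bb^+=\Bb'(\Bb\Bb')^{-1}$. Then
$$
\one\boldsymbol\alpha'\Bb^++\bb G\boldsymbol\gamma\Bb^+=\Fb+\Db\Bb^+,\qquad\nF{\Db\Bb^+}\leq C\eta\sqrt T .
$$
By Condition \ref{cond:signal} (b), the smallest singular value of $[\one,\Fb]$ is at least $\sqrt{T/M}$. For small $c$, the matrix $[\one,\Fb+\Db\Bb^+]$ therefore has rank $r+1$, which forces $\boldsymbol\gamma\Bb^+$ to be invertible. Calling its inverse $\bb A$, we have for some $\bb u=(u_0,\dots,u_k)'$
\begin{equation}
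\label{eq:G}
\bb G=\Fb\bb A+\one\bb u'+\bb R,\qquad\bb R=\Db\Bb^+\bb A .
\end{equation}
We claim that there is $\bb D\in\mathcal D_q$ such that
\begin{equation}
\label{eq:claim}
[\one,\bb G]\text{ and }[\one,\Fb+\bb D]\text{ have the same column space},\qquad\nF{\bb D}\leq C\sqrt\kappa\,\eta\sqrt T .
\end{equation}
If $q=r$, take $\bb D=\Db\Bb^+$.

Suppose then that $q=1<r$ and $\bb G=\Fb(\bb g)$. Multiplying $\bb g$ and dividing $\boldsymbol\gamma$ by the same scalar, we may assume $\Vert\bb A\Vert=1$, so that $\nF{\bb R}\leq C\eta\sqrt T$. For $1\leq t\leq T-k$, columns $0$ and $k$ of \eqref{eq:G} give two expressions for $g_t$:
$$
u_0+\sum_{l=0}^kA_{l,0}f_{t-l}+R_{t,0}=g_t=u_k+\sum_{l=0}^kA_{l,k}f_{t+k-l}+R_{t+k,k}.
$$
The only factor value common to the two sides is $f_t$. For $h\in\{0,k\}$, let $\widetilde{\bb A}_h$ be column $h$ of $\bb A$ with its diagonal entry set to zero. Subtracting the two expressions and using Condition \ref{cond:signal} (b), we get $\Vert\widetilde{\bb A}_h\Vert\leq C\eta$. Put $s_h=A_{h,h}+\bb v'\widetilde{\bb A}_h$. By Condition \ref{cond:signal} (c),
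\begin{equation}
\label{eq:cols}
\Vert\bb G_h-s_h\Fb_h-u_h\one\Vert=\Vert(\Fb-\Fb_h\bb v')\widetilde{\bb A}_h+\bb R_h\Vert\leq C\eta\sqrt T,\qquad h\in\{0,k\}.
\end{equation}
Comparing the two cases of \eqref{eq:cols} on $1\leq t\leq T-k$ and using Condition \ref{cond:signal} (b) again, we get $|s_0-s_k|+|u_0-u_k|\leq C\eta$.

Let $\bb d=\bb g-s_0\bb f-u_0\one\in\RR^{T+k}$. Its entries with $t\geq1$ are controlled by \eqref{eq:cols} with $h=0$. Those with $t\leq0$ are controlled by \eqref{eq:cols} with $h=k$, the last bound, and $\sum_{t\leq0}f_t^2\leq MT$. Thus $\Vert\bb d\Vert\leq C\eta\sqrt T$, and $\nF{\Fb(\bb d)}\leq C\sqrt r\,\eta\sqrt T$. By \eqref{eq:G},
$$
\Fb(\bb A-s_0\bb I)+\one(\bb u-u_0\one)'=\Fb(\bb d)-\bb R .
$$
Hence $\Vert\bb A-s_0\bb I\Vert\leq C\sqrt r\,\eta\leq1/2$ for small $c$. Since $\Vert\bb A\Vert=1$, this gives $|s_0|\geq1/2$. With $\bb D=\Fb(\bb d)/s_0$ we have $\bb G=s_0(\Fb+\bb D)+u_0\one\one'$, and \eqref{eq:claim} follows.

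By \eqref{eq:claim}, $\Xb=\one\bb a'+(\Fb+\bb D)(\Bb+\bb B)$ for some $\bb a$ and $\bb B$. That is,
$$
\one\bb a'+(\Fb+\bb D)\bb B=\Db-\bb D\Bb .
$$
For small $c$ the smallest singular value of $[\one,\Fb+\bb D]$ is at least $\sqrt{T/M}/2$. So $T\Vert\bb a\Vert^2+T\nF{\bb B}^2\leq C\kappa\nF{\Db}^2$, which together with \eqref{eq:claim} proves (a).

(b) Let $\Ub=\Lambda\theta_0$. For small $s>0$, apply (a) to $\Xb=\chib+s\Ub+s^2\bb D_0\bb B_0$ to obtain $\theta_s$. As $s\to0$, $\theta_s/s$ stays bounded and $\bb D_s\bb B_s=O(s^2)$. Any limit point $\theta$ of $\theta_s/s$ therefore satisfies $\Lambda\theta=\Ub$ and $|\theta|^2\leq C\kappa\nF{\Ub}^2$. Let $\theta(\Ub)$ be the solution of $\Lambda\theta=\Ub$ of minimal norm, which is linear in $\Ub$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
Let $p=qT+rm$ and $\epsilon=\kappa\sqrt{p/(Tm)}$. Then $\epsilon^2\leq r^2/m+r^3/T\to0$ and $Tm\delta=o(p)$. Let $\Db=\hZb_{q,r}-\chib$. By Theorem \ref{theo:rate}, $\nF{\Db}^2=O_P(p)$. By Lemma \ref{lem:local} (a) and \eqref{eq:bilinear}, with probability tending to one,
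$$
\Db-\bb Q\in\mathcal T\quad\text{for some }\bb Q\in\cM(q,r)\text{ with }\nF{\bb Q}=O_P(\epsilon\sqrt p).
$$
Let $\Ub=\Pi_{\mathcal T}\Eb$. Since $\dim\mathcal T\leq3p$ and $\Vert\Om\Vert\leq\sigma^2$, we have $\nF{\Ub}^2=O_P(p)$. Let $\bb Q^*=\bb D(\Ub)\bb B(\Ub)$. Then $\chib+\Ub+\bb Q^*\in\cM(q,r)$ and $\nF{\bb Q^*}=O_P(\epsilon\sqrt p)$. By \eqref{eq:def},
$$
\nF{\Eb-\Db}^2\leq\nF{\Eb-\Ub-\bb Q^*}^2+Tm\delta .
$$
Expanding both sides, and using that $\Eb-\Ub$ is orthogonal to $\mathcal T$, we obtain
\begin{align*}
\nF{\Db-\Ub}^2&\leq\nF{\bb Q^*}^2+2\langle\Eb-\Ub,\bb Q-\bb Q^*\rangle+Tm\delta\\
&\leq\nF{\bb Q^*}^2+2\{w_{q,r}(\Eb)+\nF{\Ub}\}(\nF{\bb Q}+\nF{\bb Q^*})+Tm\delta .
\end{align*}
By Lemma \ref{lem:unif} the right-hand side is $o_P(p)$. Hence $\nF{\Db}^2=\nF{\Ub}^2+o_P(p)$.

In both cases of Condition \ref{cond:noise}, the entries of $\Eb$ can be written as $\bb K\boldsymbol\xi$, where $\Vert\bb K\Vert\leq\sigma$ and $\boldsymbol\xi$ is a finite or countable family of independent centred variables with fourth moments at most three. So $\nF{\Ub}^2$ is a quadratic form in $\boldsymbol\xi$, and
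$$
\Var\nF{\Ub}^2\leq C\nF{\bb K'\Pi_{\mathcal T}\bb K}^2\leq C\sigma^4p .
$$
It follows that $\ell(\hZb_{q,r})=R(\mathcal T)+o_P(p/(Tm))$.

It remains to split $R(\mathcal T)$. The projection $\Pi_{\mathcal A}$ is left multiplication by the projection on the columns of $[\one,\Fb]$. It maps $\mathcal B_q$ into $\{[\one,\Fb]\bb W\Bb:\bb W\in\RR^{(r+1)\times r}\}$, a space of dimension $r(r+1)$. Hence $\mathcal B^0=\mathcal B_q\cap\mathcal A^\perp$ has codimension at most $r(r+1)$ in $\mathcal B_q$, and $\mathcal A\oplus\mathcal B^0$ has codimension at most $r(r+1)$ in $\mathcal T$. Since $R$ is additive over orthogonal sums and $\Vert\Om\Vert\leq\sigma^2$,
\begin{equation}
\label{eq:split}
Tm\,|R(\mathcal T)-R(\mathcal A)-R(\mathcal B_q)|\leq\sigma^2r(r+1)=o(p).
\end{equation}
This proves the expansion. The other statements follow from $\mathcal B_1\subset\mathcal B_r$ and
$$
\dim\mathcal A=(k+2)m,\qquad\dim\mathcal B_1=T+k,\qquad\dim\mathcal B_r=(k+1)T.
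$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
(a) The set $\cM(q,r)$ contains every matrix supported on the first $q$ columns: use $q$ components without lags. It also contains every matrix supported on the first $r$ rows: use one component with $r-1$ lags, equal to one at $t=1$ and to zero elsewhere. These are linear spaces of dimensions $qT$ and $rm$. The minimax squared error for a Gaussian mean in a linear space of dimension $n$ is $n\sigma^2$. So the minimax risk is at least $\sigma^2\max(q/m,r/T)$.

(b) Here $q=1$ and $p=T+rm$, and we apply Lemma \ref{lem:local} at $\chib^0$. Take any sequence $\chib\in\mathcal N_K$. By Lemma \ref{lem:local} (a), its lagged factor matrix and its loadings can be taken to be those of $\chib^0$ plus $\bb D$ and $\bb B$, where $\nF{\bb D}^2=o(T)$ and $\nF{\bb B}^2=o(m)$. The matrix with rows $\bb y_t'$ then changes by at most $\sqrt2\nF{\bb D}$ in norm. So the sequence eventually satisfies Condition \ref{cond:signal} with a larger fixed constant, and $\ell(\hZb_{1,r})/\rho\to1$ in probability by Theorem \ref{theo:exact}. Since $\zeta$ is $1$-Lipschitz, Gaussian concentration gives $\EE\zeta^4\leq C\sigma^4(T+m)^2$. By \eqref{eq:pathwise} with $y=0$, the ratio $\ell(\hZb_{1,r})/\rho$ is bounded in $L^2$, so its expectation tends to one. As the sequence was arbitrary, the first claim follows.

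For the lower bound, let $n=\dim\mathcal T$. By \eqref{eq:split}, $n\sigma^2=(1+o(1))Tm\rho$. Let $\Ub_1,\dots,\Ub_n$ be an orthonormal basis of $\mathcal T$ and let $\tau=K/2$. For $\bb x\in[-\tau,\tau]^n$ put
$$
\Ub=\sum_{i=1}^nx_i\Ub_i,\qquad\chib(\bb x)=\chib^0+\Ub+\bb D(\Ub)\bb B(\Ub)\in\cM(1,r).
$$
Recall that $n\leq3p$ and $r\sqrt{p/(Tm)}\to0$. By Lemma \ref{lem:local} (b) and \eqref{eq:bilinear}, uniformly in $\bb x$ and $i$,
$$
\nF{\bb D(\Ub)\bb B(\Ub)}\leq\frac{Cr\tau^2n}{\sqrt{Tm}}=o(\sqrt n),\qquad
\left\Vert\frac{\partial\chib(\bb x)}{\partial x_i}\right\Vert_F\leq1+\frac{Cr\tau\sqrt n}{\sqrt{Tm}}=1+o(1).
$$
In particular $\chib(\bb x)\in\mathcal N_K$ eventually, and the Fisher information for each $x_i$ is at most $(1+o(1))/\sigma^2$.

Give the $x_i$ independent priors with density $\tau^{-1}\cos^2(\pi x/(2\tau))$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. The van Trees inequality \citep{GillLevit} states that in a smooth one-parameter family, under such a prior, the Bayes squared error of any estimator is at least the reciprocal of the sum of the average Fisher information and the information of the prior. Given $\tZb$, let $\widetilde x_i=\langle\tZb-\chib^0,\Ub_i\rangle$. Applying the inequality to each coordinate, conditionally on the others, gives
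$$
\EE\Vert\widetilde{\bb x}-\bb x\Vert^2\geq\frac{n}{(1+o(1))/\sigma^2+\pi^2/\tau^2},
$$
where the expectation includes the prior. Finally, $\Vert\widetilde{\bb x}-\bb x\Vert\leq\nF{\tZb-\chib(\bb x)}+o(\sqrt n)$, uniformly in $\bb x$ and $\tZb$. Minkowski's inequality and $\tau=K/2$ give the second claim.
\end{proof}

\end{document}
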